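# The Price of Inexact Gains in Data-Driven Cooperative Output Regulation via Distributed Internal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—The data-driven distributed internal model approach has been extended from single-input followers over acyclic digraphs to multi-input multi-output followers over digraphs with cycles. If it is learned and applied exactly, one gain of order $1/g$ serves every digraph whose normalized spectral gap is at least $g$. We determine how far this result can be pushed when each follower has its own small relative error, either in its actuator or in its learned gain. First, the largest error that the Riccati gain tolerates over this class of digraphs is of order $1$ if the input matrix has rank one. Otherwise it is of order $\sqrt g$, however large the coupling strength is. Second, for a fixed small error level and a fixed small decay rate, the least norm of a gain that serves the whole class is of order $g^{-r}$. Here $r$ is the largest geometric multiplicity of a closed right half-plane eigenvalue of the augmented follower, and it is at least the number of regulated outputs. For actuator errors, the same lower bound holds for the bandwidth of every common linear compensator of bounded order driven by the same signals.

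*Index Terms*—Cooperative output regulation, distributed internal model, data-driven control, fundamental limitations.

## I. Introduction

The cooperative output regulation problem (CORP) asks a group of followers to track references and reject disturbances generated by a leader. It can be solved by a distributed observer [2] or by a distributed internal model [3]. The latter design uses a Riccati gain multiplied by a coupling strength, as in [4].

When the followers are unknown, the Riccati equation can be solved from data by policy iteration [5] or value iteration [6]. Reference [7] applied these techniques to single-input single-output followers over acyclic digraphs. Lin and Huang [1] removed both restrictions, and [8] extended their design to output feedback. In [1], each follower learns the gain separately and scales it by a number that depends on the digraph only through a lower bound $g$ on a spectral gap.

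However, the stability theorem of [1] assumes that all followers end up with the same gain and have the same actuators. Some related sensitivities are known. A common rotation of the coupling can destroy consensus over a digraph [9], and several consensus protocols lose stability as the network grows [10]. Robust designs for differing agents are given in [11]–[13]. In particular, [12] balances the phase spread of the agents against a phase of the Laplacian. Heterogeneous multivariable strings were related to the joint spectral radius in [14]. To our knowledge, none of these works determines the least gain that withstands constant real errors, or shows that its order depends on the number of outputs.

In this paper, we obtain two sharp results. Both are worst-case statements over the digraphs with gap at least $g$, and both hold for actuator errors and, separately, for learning errors.

1. The error margin of the gain of [1] is $\Theta(\sqrt g)$ if $\operatorname{rank}B\ge2$. It is $\Theta(1)$ if $\operatorname{rank}B=1$ or the digraphs are acyclic. Thus each of the two extensions made in [1] is harmless alone, but their combination is not.
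2. For a fixed small error level and decay rate, the least norm of any robust gain is $\Theta(g^{-r})$, with $r$ as in the abstract. For followers with $p$ inputs and $p$ outputs, $r=p$, and the bound is attained by rescaling the rows of the gain learned in [1].

The reason is that two feedback loops cannot roll off over the same frequency range. If they do, a spatially periodic error makes them resonate along a directed cycle. This is a spatial version of classical combination resonance [15]. We also borrow the graded scaling of Fisher and Fuller [16], and the Newton diagram and Schur complement techniques of eigenvalue perturbation theory [17].

Section II formulates the problem. Section III finds the margin of Riccati-based gains. Section IV proves the general lower bound and attains it. Section V concludes the paper.

**Notation.** $|\cdot|$ is the Euclidean or induced norm, and $\imath=\sqrt{-1}$. The spectrum, spectral radius, conjugate transpose and pseudoinverse of $X$ are $\sigma(X)$, $\rho(X)$, $X^*$ and $X^\dagger$. Also, $\operatorname{cond}X=|X||X^{-1}|$.

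## II. Preliminary

As in [1], consider
$$\dot x_i=Ax_i+Bu_i+E_iv,\qquad e_i=Cx_i+Fv,\qquad \dot v=Sv,\qquad i=1,\dots,N,$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $e_i\in\mathbb R^p$.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** $S$ has no eigenvalue with negative real part.

**Assumption 3.** $\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}$ has rank $n+p$ for every $\lambda\in\sigma(S)$.

All digraphs have nodes $0,1,\dots,N$, weights $a_{ij}\ge0$ with $a_{ii}=0$, and a spanning tree rooted at the leader $0$. Put
$$w_{ij}=\frac{a_{ij}}{\sum_{k=0}^Na_{ik}},\qquad W=[w_{ij}]_{i,j=1}^N,\qquad \hat H=[\hat h_{ij}]=I-W.$$
The matrix $\hat H$ is the normalized matrix $DH$ of [1]. The *gap* of the digraph is $1-\rho(W)$. By the Perron–Frobenius theorem, it is the least real part of an eigenvalue of $\hat H$. An acyclic digraph has gap $1$. A directed ring with unit weights and one leader link has gap $1-2^{-1/N}$. For $0<g\le1$, let $\mathbb G_g$ be the set of digraphs, of any size, with gap at least $g$.

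Let $(G_1,G_2)$ be the minimum $p$-copy internal model of $S$. It consists of $p$ copies of a controllable single-input pair whose characteristic polynomial is the minimal polynomial of $S$. The control law is
$$\dot{\hat z}_i=G_1\hat z_i+G_2\sum_j\hat h_{ij}e_j,\qquad \zeta_i=\operatorname{col}\Big(\sum_j\hat h_{ij}x_j,\ \hat z_i\Big),\qquad u_i=K_i\zeta_i. \tag{1}$$
For $v=0$, the closed-loop system is
$$\dot\zeta_i=Y\zeta_i+J\sum_j\hat h_{ij}u_j,\qquad Y=\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix},\qquad J=\begin{bmatrix}B\\0\end{bmatrix}. \tag{2}$$
If (2) is exponentially stable, then $e_i\to0$ for every $v(0)$, so the CORP is solved. This is the internal model argument of [1, Lemma 2], which does not use the equality of the $K_i$.

Under Assumptions 1–3, $(Y,J)$ is stabilizable. Let $P^*>0$ solve $Y^TP+PY-PJJ^TP+I=0$. Theorem 2 of [1] states that
$$K_i=K=-\omega^{-1}J^TP^*,\qquad 0<\omega\le2g, \tag{3}$$
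solves the CORP over every digraph in $\mathbb G_g$.

We consider two types of errors, each given by constant real matrices $\Delta_i$.

* *Actuator errors:* $K_i=(I+\Delta_i)K$. Equivalently, all followers use $K$, and follower $i$ has input matrix $B(I+\Delta_i)$.
* *Learning errors:* $K_i=K(I+\Delta_i)$. If $B$ has full column rank, every estimate of $J^TP^*$ equals $J^TP^*(I+\Delta_i)$ for some $\Delta_i$ whose norm is comparable to the estimation error.

In both cases the closed-loop matrix has the form
$$\mathcal A=I_N\otimes\mathsf A-(\hat H\otimes I)\operatorname{blockdiag}\big(\mathsf B(I+\Delta_i)\mathsf C\big), \tag{4}$$
where $(\mathsf A,\mathsf B,\mathsf C)$ is $(Y,J,-K)$ or $(Y,-JK,I)$, respectively. A dynamic compensator with actuator errors,
$$\dot\chi_i=A_c\chi_i+B_c\zeta_i,\qquad u_i=(I+\Delta_i)(C_c\chi_i+D_c\zeta_i), \tag{5}$$
also gives (4), with $\mathsf A=\begin{bmatrix}Y&0\\B_c&A_c\end{bmatrix}$, $\mathsf B=\operatorname{col}(J,0)$ and $\mathsf C=-[D_c\ \ C_c]$.

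**Definition 1.** Let $\alpha\ge0$. A real triple $(\mathsf A,\mathsf B,\mathsf C)$, or the controller that defines it, is *$(g,\epsilon,\alpha)$-robust* if $\sigma(\mathcal A)\subset\{\operatorname{Re}s<-\alpha\}$ for all digraphs in $\mathbb G_g$ and all real $\Delta_i$ with $|\Delta_i|\le\epsilon$. Its *loop* is the $d\times d$ matrix $L(s)=\mathsf C(sI-\mathsf A)^{-1}\mathsf B$. Its *bandwidth* is
$$\Omega=\inf\{\Omega'\ge1:\ |L(\imath w)|\le1\text{ for all }w\ge\Omega'\}.$$

**Lemma 1.** (i) A point $s\notin\sigma(\mathsf A)$ is an eigenvalue of $\mathcal A$ if the following equations have a nonzero solution with $L=L(s)$:
$$\xi_i=(I+\Delta_i)L\Big(\sum_jw_{ij}\xi_j-\xi_i\Big),\qquad i=1,\dots,N. \tag{6}$$

(ii) Let the triple be $(g,\epsilon,\alpha)$-robust, and let $\Delta$ be real with $|\Delta|\le\epsilon$. Then $\mathsf A-g\mathsf B(I+\Delta)\mathsf C$ has its spectrum in $\operatorname{Re}s<-\alpha$. Moreover, if $\operatorname{Re}s>0$ and $s\notin\sigma(\mathsf A)$, every nonzero eigenvalue $\ell$ of $(I+\Delta)L(s)$ satisfies $|1+1/\ell|\ge1-g$.

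*Proof.* (i) The vectors $(sI-\mathsf A)^{-1}\mathsf B(\sum_jw_{ij}\xi_j-\xi_i)$ form an eigenvector.

(ii) Take all $\Delta_i=\Delta$, and let $W$ be a nonnegative circulant matrix with zero diagonal and row sums $1-g$. Its gap is $g$, and $g\in\sigma(\hat H)$. This gives the first claim.

Every $w$ with $|w|<1-g$ is an eigenvalue of such a $W$, because $w/(1-g)$ is a convex combination of the $N$th roots of unity other than $1$ when $N$ is large. If $1+1/\ell$ were such a $w$, then (6) would have a nonzero solution. ∎

## III. Error Margin of Riccati-Based Gains

In this section, we prove a stability lemma and an instability lemma, and show that they match up to constants.

### A. A Stability Lemma

**Lemma 2.** Let $\mathcal F=\operatorname{diag}(a_1,\dots,a_h,0,\dots,0)$ with $a_1\ge\dots\ge a_h>0$. Put $\tau=\min_{l<h}a_l/a_{l+1}$, with $\tau=\infty$ if $h=1$. Suppose that a real matrix $\tilde Y$ satisfies
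$$\tilde Y+\tilde Y^T\le2(1-b)g\mathcal F-2bI \tag{7}$$
for some $b\in(0,1)$. Then there is $c>0$, depending only on $b$, $|\tilde Y|$ and the size of $\tilde Y$, with the following property. If $W$ is entrywise nonnegative, $\rho(W)\le1-g$, and the real matrices $\Delta_i$ satisfy $|\Delta_i|\le\epsilon\le c\min\{1,\sqrt{g\tau}\}$, then every eigenvalue of
$$I\otimes\tilde Y-((I-W)\otimes I)\operatorname{blockdiag}(\mathcal F(I+\Delta_i))$$
has real part less than $-b/4$.

*Proof.* Suppose that $\operatorname{col}(\zeta_1,\dots,\zeta_N)$ is an eigenvector for an eigenvalue $s$ with $\operatorname{Re}s\ge-b/4$. Put
$$\xi_i=(I+\Delta_i)\zeta_i,\qquad u_i=\mathcal F\xi_i,\qquad \bar u_i=\sum_jw_{ij}u_j.$$
On the range of $\mathcal F$, use the norm $\|u\|^2=u^*\mathcal F^\dagger u$. Fix $i$ with $\zeta_i\ne0$ and drop the index. Since $(sI-\tilde Y)\zeta=\bar u-u$, the vector
$$q:=\bar u-(1-g)u=gu+(sI-\tilde Y)\zeta$$
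lies in the range of $\mathcal F$.

The map $\Upsilon\mapsto\Upsilon-\Upsilon^T$ is an isomorphism from the strictly upper triangular real matrices onto the skew-symmetric ones. The same holds after a small linear perturbation. Hence there is a strictly upper triangular real $\Upsilon=O(\epsilon)$ for which $G=(I+\Delta)^T(I-\Upsilon)$ is symmetric. We have $G=I+O(\epsilon)$ and
$$\xi^*(I-\Upsilon)q=g\,\xi^*(I-\Upsilon)u+s\,\zeta^*G\zeta-\xi^*(I-\Upsilon)\tilde Y\zeta. \tag{8}$$

Since $a_{l'}/a_l\le1/\tau$ for $l<l'\le h$, every $w$ in the range of $\mathcal F$ satisfies
$$|\xi^*\Upsilon w|\le\delta\|u\|\|w\|,\qquad \delta=O(\epsilon/\sqrt\tau)=O(c\sqrt g).$$
For small $c$, we also have $\operatorname{Re}(s)\,\zeta^*G\zeta\ge-\frac b2|\xi|^2$. Take real parts in (8), and use (7) and $\delta\|u\|\|q\|\le\frac12\delta^2\|u\|^2+\frac12\|q\|^2$. For small $c$, this gives
$$\operatorname{Re}\xi^*q+\tfrac12\|q\|^2\ge\big(bg-\delta g-\tfrac12\delta^2\big)\|u\|^2+\big(\tfrac b2-O(\epsilon)\big)|\xi|^2>0.$$
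In particular $q\neq0$, and therefore
$$\|\bar u\|^2-(1-g)^2\|u\|^2=(1-g)\big(2\operatorname{Re}\xi^*q+\|q\|^2\big)+g\|q\|^2>0.$$

Thus $y=\operatorname{col}(\|u_1\|,\dots,\|u_N\|)$ satisfies $(Wy)_i>(1-g)y_i$ whenever $\zeta_i\ne0$. It follows that $y\neq0$ and that the strict inequality holds on the support of $y$. Hence $\rho(W)>1-g$, a contradiction. ∎

### B. A Destabilizing Network

In the next lemma, $\ell_1$ and $\ell_2$ are the values of two integrator-like loops at a point slightly to the right of the imaginary axis. Each remaining loop is either much larger or well damped.

**Lemma 3.** There are $c_0,c_0'\in(0,\frac12)$, depending only on $d$, with the following property. Let $\epsilon,\gamma\in(0,1]$, $\psi=c_0\epsilon$ and $0<\eta\le c_0'\min\{\psi,\gamma\}$. Let $L=U\operatorname{diag}(\ell_1,\dots,\ell_d)V$ be a complex matrix with $|U-I|\le\eta$ and $|V-I|\le\eta$. Suppose that

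(a) $1/\ell_l=\theta_l(\psi+\imath)$ for $l=1,2$, where $0<g/\eta\le\theta_2\le\theta_1\le\eta$;

(b) for each $l\ge3$, either $|\ell_l|\ge1/(\eta\theta_2)$ or $|1+\ell_l|-|\ell_l|\ge\gamma$.

Then (6) has a nonzero solution for some digraph with gap $g$ and $3\lceil1/g\rceil$ followers, and some real $\Delta_i$ with $|\Delta_i|\le\epsilon$ that vanish outside their leading $2\times2$ block.

*Proof.* We build a directed path that amplifies a signal, and then close three copies of it into a cycle. The constants in $O(\cdot)$ depend only on $d$. We choose $c_0$ small first, and $c_0'$ small afterwards.

*Step 1: the path.* Put
$$\delta=24\psi,\qquad \varrho=\theta_2/\theta_1,\qquad \kappa=1+2\delta-\varrho\ge2\delta,\qquad n_g=\lceil1/g\rceil.$$
Let $\vartheta$ be a multiple of $2\pi/n_g$ nearest to $\kappa\theta_1$. By (a), $\vartheta=\theta_1(\kappa+O(\eta))$. Let $\phi_i=i\vartheta$ and
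$$R(\phi)=\delta\begin{bmatrix}2&\cos\phi\\-\cos\phi&0\end{bmatrix}.$$
Let $R_i$ be $R(\phi_i)$ padded with zeros, and put $\Delta_i=(I+R_i)^{-1}-I$. Then $|\Delta_i|\le\epsilon$ for small $c_0$.

If follower $i$ listens only to follower $i-1$, then (6), written for $y(i)=V\xi_i$, becomes
$$(I+R_i+\Xi_i)\,y(i)=\operatorname{diag}(\ell_l)\,\big(y(i-1)-y(i)\big),\qquad |\Xi_i|=O(\eta). \tag{9}$$
Since $|1+\ell_l|\ge\frac12$ for all $l$, this determines $y(i)$ from $y(i-1)$. Write $y(n_g)=\mathcal My(0)$. We shall show that $\rho(\mathcal M)\ge16$.

*Step 2: an increasing quadratic form.* For $\hat y=(y_1,y_2)\in\mathbb C^2$, put $\Sigma=|y_2|^2+\varrho|y_1|^2$ and $Q(\hat y,\phi)=Q_1+Q_2$, where
$$Q_1=\frac{|y_2|^2}{\varrho}-|y_1|^2,\qquad Q_2=2\operatorname{Im}(e^{-\imath\phi}\bar y_1y_2)-\frac{\delta}{2\kappa}\Sigma\sin2\phi.$$
Differentiate $Q$ along the auxiliary flow
$$\dot{\hat y}=-(\imath+\psi)\operatorname{diag}(1,\varrho)(I+R(\phi))\hat y,\qquad \dot\phi=\kappa. \tag{10}$$
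First replace $\imath+\psi$ by $\imath$. Direct computation gives
$$\tfrac{d}{dt}(\bar y_1y_2)=\imath\kappa\bar y_1y_2+\imath\delta\Sigma\cos\phi,\qquad \tfrac{d}{dt}|y_1|^2=\tfrac1\varrho\tfrac{d}{dt}|y_2|^2=2\delta\cos\phi\operatorname{Im}(\bar y_1y_2).$$
Thus $\dot Q_1=0$ and $|\dot\Sigma|\le2\delta\Sigma$. Since $\delta/(2\kappa)\le\frac14$,
$$\dot Q_2=\delta\Sigma-\frac{\delta}{2\kappa}\dot\Sigma\sin2\phi\ge\frac\delta2\Sigma\ge12\psi|y_2|^2.$$
Up to $O(\psi\delta)|\hat y|^2$, the term $\psi$ in (10) adds $2\psi(|y_1|^2-|y_2|^2)$ to $\dot Q_1$, and changes $\dot Q_2$ by at most $4\psi|y_1||y_2|+\frac\psi2|\hat y|^2$. Using $4|y_1||y_2|\le\frac12|y_1|^2+8|y_2|^2$, we obtain $\dot Q\ge\frac\psi2|\hat y|^2$ along (10) for small $c_0$.

*Step 3: growth along the path.* Write $y=y(i)$ and $y^-=y(i-1)$, with components $y_l$ and $y_l^-$. The first two rows of (9) read
$$\hat y-\hat y^-=-\theta_1(\imath+\psi)\operatorname{diag}(1,\varrho)\big[(I+R(\phi_i))\hat y+O(\eta)|y|\big].$$
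Apply Taylor's formula and use $\theta_1\le\eta$. The only unbounded coefficient of $Q$ is $1/\varrho$, and it is cancelled by the factor $\varrho$ in the increment of $y_2$. Hence
$$\theta_1^{-1}\big[Q(\hat y,\phi_i)-Q(\hat y^-,\phi_{i-1})\big]\ge\tfrac\psi2|\hat y|^2-O(\eta)|y|^2. \tag{11}$$

Let $\mathcal I_1$ contain the indices $l\ge3$ that satisfy the first alternative in (b), and let $\mathcal I_2$ contain the others. For $l\in\mathcal I_1$, (9) gives
$$\theta_2^{-1}\big(|y_l^-|^2-|y_l|^2\big)=O(\eta)|y|^2. \tag{12}$$
For $l\in\mathcal I_2$, put $t_l=\ell_l/(1+\ell_l)$. Then $y_l=t_ly_l^--(1-t_l)(\Xi_iy)_l$ and $0<\gamma|1-t_l|\le1-|t_l|$. Convexity of the square gives
$$\frac{|t_l|}{1-|t_l|}\big(|y_l^-|^2-|y_l|^2\big)\ge|y_l|^2-\gamma^{-2}|(\Xi_iy)_l|^2. \tag{13}$$

Define
$$\mathcal V_i(y)=\frac{Q(\hat y,\phi_i)}{\theta_1}-\frac1{\theta_2}\sum_{l\in\mathcal I_1}|y_l|^2-\psi\sum_{l\in\mathcal I_2}\frac{|t_l|}{1-|t_l|}|y_l|^2.$$
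Then $\theta_2\mathcal V_i(y)\le3|\hat y|^2-\sum_{l\in\mathcal I_1}|y_l|^2$. Together with (11)–(13), this yields, for small $c_0'$,
$$\Big(1-\frac{\psi\theta_2}8\Big)\mathcal V_i(y)-\mathcal V_{i-1}(y^-)\ge\Big[\frac\psi8-O\Big(\eta+\frac{\psi\eta^2}{\gamma^2}\Big)\Big]|y|^2\ge0.$$
We have $\mathcal V_{n_g}=\mathcal V_0$, and $\mathcal V_0$ is positive at the second coordinate vector. Iterating $\mathcal M$ on this vector gives
$$\rho(\mathcal M)\ge(1-\psi\theta_2/8)^{-n_g/2}\ge e^{\psi/(16\eta)}\ge16.$$

*Step 4: closing the cycle.* Choose $y(0)\ne0$ with $\mathcal My(0)=\mu y(0)$ and $|\mu|\ge16$. Put $\varpi=e^{2\pi\imath/3}$, $\beta=(1-g)^{n_g}\ge\frac18$ and
$$\beta_k=\tfrac13\big(\beta+2\operatorname{Re}(\mu^{-1}\varpi^{-k})\big),\qquad k=0,1,2.$$
Then $\beta_k\ge0$, $\sum_k\beta_k=\beta$ and $\sum_k\beta_k\varpi^k=1/\mu$.

Label the followers $(j,i)$, with $j\in\mathbb Z_3$ and $1\le i\le n_g$. Follower $(j,i)$ has error $\Delta_i$. For $i\ge2$, it listens only to $(j,i-1)$. Follower $(j,1)$ listens to $(j+k,n_g)$ with weight $\beta_k$, and to the leader with weight $1-\beta$.

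The positive vector with entries $(1-g)^{-i}$ is an eigenvector of $W$ for $1-g$, so the gap is $g$. Finally, $\xi_{(j,i)}=\varpi^jV^{-1}y(i)$ solves (6). ∎

### C. The Order of the Margin

We treat a family of gains that contains (3). Let $\Pi\in\mathbb R^{m\times h}$ be such that $\bar J=J\Pi$ has rank $h$ and $(Y,\bar J)$ is stabilizable. Let $P>0$ solve $Y^TP+PY-P\bar J\bar J^TP+I=0$, and put
$$K=-\Pi\Lambda\bar J^TP,\qquad \Lambda=\Lambda^T\ge\frac1{2g}I. \tag{14}$$
Let $M=\bar J^TP\bar J$. Let $a_1\ge\dots\ge a_h$ be the eigenvalues of $\Lambda M$, and define $\tau$ as in Lemma 2.

**Theorem 1.** Under Assumptions 1–3, there are $c_1,c_2,\alpha_0>0$, depending only on $(Y,J,\Pi)$, such that the following holds for all $g\in(0,1]$, all gains (14), and either type of error.

(i) If $\epsilon\le c_1\min\{1,\sqrt{g\tau}\}$, then $K$ is $(g,\epsilon,\alpha_0)$-robust.

(ii) If $c_2\sqrt{g\tau}\le\epsilon\le1$, then $\mathcal A$ has an eigenvalue with positive real part for some digraph with gap $g$ and $3\lceil1/g\rceil$ followers, and some errors of norm at most $\epsilon$.

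*Proof.* (i) Put $\tilde Y=P^{1/2}YP^{-1/2}$, $\tilde J=P^{1/2}\bar J$ and $\mathcal F=\tilde J\Lambda\tilde J^T$. Then
$$\tilde Y+\tilde Y^T=\tilde J\tilde J^T-P^{-1},\qquad \tilde J\tilde J^T\le2g\mathcal F.$$
Hence (7) holds for any $b\in(0,1)$ with $b(\tilde J\tilde J^T+2I)\le P^{-1}$. An orthogonal change of coordinates makes $\mathcal F$ diagonal, with nonzero entries $a_l$. For learning errors, Lemma 2 now applies, since these coordinate changes multiply $|\Delta_i|$ by at most a constant.

For actuator errors, $J(I+\Delta_i)\Pi=(I+J\Delta_i\Pi\bar J^\dagger)\bar J$. In the new coordinates, the blocks in (4) are therefore $(I+\Delta_i')\mathcal F$ with $\Delta_i'=O(\epsilon)$. Conjugating by $\hat H\otimes I$ and transposing gives the matrix of Lemma 2 with data $\tilde Y^T$, $W^T$ and $\Delta_i'^T$.

(ii) For learning errors and large $|s|$,
$$L(s)=\big(I+O(|s|^{-1})\big)\,s^{-1}\bar J\Lambda\bar J^TP.$$
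For actuator errors, use only errors of the form $\Pi\Delta_i'\Pi^\dagger$. This reduces the triple to $(Y,\bar J,\Lambda\bar J^TP)$, whose loop is
$$L(s)=s^{-1}\Lambda M\,\big(I+O(|s|^{-1})\big).$$
The matrices $\bar J\Lambda\bar J^TP$ and $\Lambda M$ are made symmetric by conjugation with $P^{1/2}$ and $M^{1/2}$, respectively. So each is diagonalized by a real matrix whose condition number does not depend on $\Lambda$. In the diagonal coordinates, all real errors of norm at most $\epsilon'$ are admissible, where $\epsilon'\le1$ is a fixed multiple of $\epsilon$.

Choose $l$ with $a_l/a_{l+1}=\tau$. Apply Lemma 3 with
$$\psi=c_0\epsilon',\qquad \gamma=\psi/2,\qquad \eta=c_0'\gamma,\qquad s=\eta a_{l+1}(\psi+\imath),$$
so that $\theta_1=\eta$ and $\theta_2=\eta/\tau$. Condition (b) is clear for zero entries. For the others it follows from
$$|1+\ell|-|\ell|\ge\operatorname{Re}\ell/|\ell|. \tag{15}$$
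Since $a_h\ge\lambda_{\min}(M)/(2g)$, we have $|s|^{-1}=O(g/\eta)$. The remaining hypotheses are $g\le\eta^2/\tau$ and $O(g/\eta)\le\eta$, and they hold when $c_2$ is large. Lemma 1(i) gives $s\in\sigma(\mathcal A)$. ∎

**Remark 1.** The gain (3) is obtained with $\Lambda=\omega^{-1}I$, by taking the columns of $\Pi$ to be an orthonormal basis of the range of $B^T$. Then $h=\operatorname{rank}B$, and $\tau$ does not depend on $\omega$. The margin never exceeds $1$, since $\Delta_i=-I$ opens the loop. Hence the margin of (3) over $\mathbb G_g$ is $\Theta(1)$ if $\operatorname{rank}B=1$ and $\Theta(\sqrt g)$ otherwise, uniformly in $\omega\le2g$. Acyclic digraphs correspond to $g=1$.

## IV. Limits of Further Improvement

Theorem 1 shows that separating the eigenvalues $a_l$ restores the margin at the cost of a larger gain. We now show that no other choice of gain avoids this cost.

### A. A Lower Bound for All Loops of Bounded Order

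**Theorem 2.** Fix positive integers $\nu,d,r$, numbers $\epsilon\in(0,1]$ and $\alpha\ge0$, and $s_0\in\mathbb C$ with $\operatorname{Re}s_0>-\alpha$. There is $c>0$ such that, for all $g\in(0,1]$, every $(g,\epsilon,\alpha)$-robust triple with $\nu$ states, a $d\times d$ loop and $\dim\ker(s_0I-\mathsf A)\ge r$ has bandwidth
$$\Omega\ge c\,g^{-r}.$$

*Proof.* Suppose not. Then there is a sequence of such triples along which $g^r\Omega\to0$, and hence $g\to0$. We suppress the index of the sequence and pass to subsequences freely. Limits, $O(1)$ and $o(1)$ refer to this sequence, with $s$ fixed.

Let $f$ range over the minors of $L$, including the empty minor $1$, and let $o_f$ be the order of $f$. Put $\pi_f(s)=\det(sI-\mathsf A)f(s)$. Up to sign, $\pi_f$ is the determinant of $sI-\mathsf A$ bordered by $o_f$ columns of $\mathsf B$ and $o_f$ rows of $\mathsf C$. Thus it is a real polynomial of degree at most $\nu$. At $s_0$, the bordered matrix has size $\nu+o_f$ and rank at most $\nu-r+2o_f$. Therefore
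$$\pi_f(s_0)=0\quad\text{if }o_f<r. \tag{16}$$

Write $\pi_f=\sum_k\pi_{f,k}s^k$, and define
$$\Psi_\lambda(t)=\log\max_{f,k}\lambda^{o_f}|\pi_{f,k}|e^{kt},\qquad \Phi=\Psi_1-\Psi_g.$$
Informally, $\Phi(t)$ adds up the logarithms of the singular values of $L$ at frequency $e^t$, after clipping each value to $[1,1/g]$. Steps 1–4 show that $\Phi$ must fall steeply on a long interval. Steps 5 and 6 show that two loops then roll off together.

*Step 1: $\Phi(0)\ge r\log(1/g)-O(1)$.* We may assume that the polynomials $g^{o_f}\pi_fe^{-\Psi_g(0)}$ converge to polynomials $\bar\pi_f$, not all zero. By the Cauchy–Binet formula,
$$\det\big(sI-\mathsf A+g\mathsf B(I+\Delta)\mathsf C\big)=\sum_fg^{o_f}\pi_f(s)\,m_f(I+\Delta),$$
where $m_f$ is the minor whose row and column sets are those of $f$ interchanged. The functions $m_f$ are linearly independent polynomials. So there is a fixed real $\Delta$ with $|\Delta|\le\epsilon$ for which $\sum_f\bar\pi_f\,m_f(I+\Delta)$ is not the zero polynomial.

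By Lemma 1(ii) and Hurwitz's theorem, this polynomial does not vanish at $s_0$. By (16), $\bar\pi_f\ne0$ for some $f$ with $o_f\ge r$. This proves the claim.

*Step 2: $\Phi(T)\le O(1)$ for $T=\log\Omega$.* For $w\in[\Omega,2\Omega]$, we have $|\pi_f(\imath w)|\le|\det(\imath wI-\mathsf A)|$. All norms on polynomials of degree at most $\nu$ in $s/\Omega$ are equivalent. So the empty minor attains $\Psi_1(T)$ up to $O(1)$. It contributes the same amount to $\Psi_g(T)$, which proves the claim.

Steps 1 and 2 give
$$\int_0^T(-\Phi'(t)-1)\,dt\to+\infty. \tag{17}$$

*Step 3: a long frequency range without corners.* Consider the affine functions $\log|\pi_{f,k}|+kt$ associated with the nonzero coefficients. A *test function* is an expression
$$\varphi_1-\varphi_2+\varphi_3-\varphi_4+j\log g,$$
where the $\varphi$'s are such affine functions and $j$ is an integer with $|j|\le d$.

The zeros of the nonconstant test functions cut $[0,T]$ into a bounded number of intervals. On each of them, $\Phi$ is affine with an integer slope of modulus at most $\nu$. By (17), one of these intervals has length tending to infinity and a fixed slope $\Phi'\le-2$. Let $\bar t$ be its midpoint, and put $\tilde L(s)=L(e^{\bar t}s)$.

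We may assume that the value of every test function at $\bar t$ has a limit in $[-\infty,\infty]$, and that all signs and exponents below are constant along the sequence. For nonconstant test functions the limit is infinite. Hence, for fixed $s\ne0$, each nonzero $\pi_f(e^{\bar t}s)$ equals one of its monomials times $1+o(1)$. In particular, eventually $e^{\bar t}s\notin\sigma(\mathsf A)$. We also obtain the following property.

(P) Take a quotient of two nonzero minors of $\tilde L$, or a quotient of two such quotients, possibly multiplied by $g$. It equals $bs^k(1+o(1))$, with a real sequence $b$ and a fixed integer $k$. If $b$ has a finite nonzero limit, then $k=0$.

*Step 4: the slope in terms of individual loops.* Apply Gaussian elimination with complete pivoting to $\tilde L(1)$, and use the same pivot order for all $s$. The multipliers and pivots are quotients of minors. The multipliers have modulus at most $1$ at $s=1$, so by (P) they converge to real constants independent of $s$. Therefore
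$$\tilde L(s)=(U+o(1))\,\Gamma(s)\,(V+o(1)),\qquad \Gamma(s)=\operatorname{diag}(b_ls^{n_l}), \tag{18}$$
where $U$ and $V$ are fixed real invertible matrices and the $b_l$ are real sequences. We put $n_l=0$ if $b_l=0$.

Order the indices by decreasing $|b_l|$. Put two indices in the same *cluster* if $b_l/b_{l'}$ has a finite nonzero limit, and let the zero entries form the last cluster. By (P), $n_l$ is constant on each cluster. After absorbing convergent factors into $U+o(1)$, we may assume that $b_l\ge0$ is also constant on each cluster.

Call $l$ *active* if $b_l\to\infty$ and $gb_l\to0$. By (18) and the Cauchy–Binet formula, the largest modulus of a minor of $\lambda\tilde L(s)$ is eventually comparable to $\prod_l\max\{1,\lambda b_l|s|^{n_l}\}$, with constants independent of $s$. Divide the case $\lambda=1$ by the case $\lambda=g$. In the same sense,
$$e^{\Phi(\bar t)}|s|^{\Phi'}\quad\text{is comparable to}\quad\prod_l\frac{\max\{1,b_l|s|^{n_l}\}}{\max\{1,gb_l|s|^{n_l}\}}.$$
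By (P), each inactive factor eventually has the same value at $s$ as at $1$. Each active factor is eventually $b_l|s|^{n_l}$. Since $s\neq0$ is arbitrary,
$$\sum_{l\text{ active}}n_l=\Phi'\le-2. \tag{19}$$

*Step 5: diagonalization by a common error.* As $\Delta_0$ ranges over the real matrices with $|\Delta_0|<\epsilon/3$, the matrix $Z=V(I+\Delta_0)U$ ranges over an open set. We can therefore fix $\Delta_0$ so that the following generic conditions hold.

* With respect to the clusters, $Z=Z_-Z_0Z_+$, where $Z_-$ is block unit lower triangular, $Z_0$ is block diagonal, and $Z_+$ is block unit upper triangular.
* The eigenvalues $\mu_l$ of $Z_0$, indexed according to the blocks, are distinct and have nonzero real parts.
* If $b_l\to\bar b_l\in(0,\infty)$, then $\bar b_l\operatorname{Re}\mu_l\ne-\frac12$.

The ratio of each cluster's scale to that of the preceding cluster tends to zero. Hence $Z_+\Gamma=\Gamma(I+o(1))$ and $\Gamma Z_-=(I+o(1))\Gamma$. Conjugating $(I+\Delta_0)\tilde L$ by $V^{-1}Z_-$ thus gives $(I+o(1))Z_0\Gamma(I+o(1))$. After diagonalizing the blocks of $Z_0$, we obtain a fixed matrix $X$ such that
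$$X^{-1}(I+\Delta_0)\tilde L(s)X=(I+o(1))\operatorname{diag}(\ell_l)(I+o(1)),\qquad \ell_l=b_l\mu_ls^{n_l}. \tag{20}$$
We choose $X$ so that its $l$th column and the $l$th row of $X^{-1}$ are real whenever $\mu_l$ is real.

The matrix (20) is similar to $\operatorname{diag}(\ell_l)(I+o(1))$. By Gershgorin's theorem, for each $\ell_l\neq0$ it has an eigenvalue $\ell_l(1+o(1))$. Lemma 1(ii) then gives
$$\big|1+(1+o(1))/\ell_l\big|\ge1-g\qquad\text{for each fixed $s$ with }\operatorname{Re}s>0. \tag{21}$$

If $l$ is active, (21) implies $\operatorname{Re}(\mu_ls^{n_l})\ge0$ on the whole open right half-plane. So either $n_l=0$ and $\operatorname{Re}\mu_l>0$, or $n_l=\pm1$ and $\mu_l>0$.

If $b_l$ has a finite nonzero limit, then $n_l=0$, and (21) implies $\lim\operatorname{Re}\ell_l\ge-\frac12$. This inequality is strict by the choice of $\Delta_0$.

*Step 6: the contradiction.* By (19) and Step 5, at least two active indices have $n_l=-1$ and $\mu_l>0$. Relabel two of them as $1$ and $2$, so that $\theta_l=1/(b_l\mu_l)$ satisfies
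$$\theta_2\le\theta_1\to0,\qquad g/\theta_2\to0.$$
Put $\epsilon'=\epsilon/(3\operatorname{cond}X)$, $\psi=c_0\epsilon'$ and $s=\psi+\imath$. Every other index falls into one of three cases.

* If $b_l$ is bounded, then $\ell_l$ has a limit with real part greater than $-\frac12$. So $|1+\ell_l|-|\ell_l|$ has a positive limit.
* If $l$ is active, then $|1+\ell_l|-|\ell_l|$ is bounded below by a positive constant, by (15).
* Otherwise, $gb_l$ is bounded away from zero, and $\theta_2|\ell_l|\to\infty$.

Hence (20) eventually satisfies the hypotheses of Lemma 3 with fixed $\epsilon'$, $\gamma$ and $\eta$. Let $\Delta_i'$ be the resulting errors, and put
$$I+\Delta_i=(I+X\Delta_i'X^{-1})(I+\Delta_0).$$
These $\Delta_i$ are real, because $\Delta_i'$ involves only the indices $1$ and $2$. Their norm is at most $(1+\epsilon/3)^2-1\le\epsilon$. By Lemma 1(i), $e^{\bar t}(\psi+\imath)$ is a closed-loop eigenvalue for a digraph in $\mathbb G_g$. This contradicts robustness. ∎

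### B. An Improved Gain That Attains the Bound

From now on, let
$$r=\max_{\operatorname{Re}\lambda\ge0}\dim\ker(\lambda I-Y).$$
The $p$ copies of the internal model give $r\ge p$, and stabilizability gives $r\le m$. Thus $r=p$ if $m=p$. Also, $r=p$ if the eigenvalues of $A$ are simple and none lies in $\sigma(S)$.

**Theorem 3.** Under Assumptions 1–3, there are $\epsilon_0,\alpha_0>0$ such that the following holds for fixed $\epsilon\in(0,\epsilon_0]$ and $\alpha\in(0,\alpha_0]$, as $g\to0$.

(i) For either type of error,
$$\inf\{|K|:\ K\text{ is }(g,\epsilon,\alpha)\text{-robust}\}=\Theta(g^{-r}).$$

(ii) For every fixed $n_c\ge0$, the infimum of the bandwidths of the $(g,\epsilon,\alpha)$-robust compensators (5) of order at most $n_c$ is $\Theta(g^{-r})$.

If $r$ is attained at an eigenvalue with positive real part, both statements also hold for $\alpha=0$.

*Proof.* Let $s_0$ attain $r$. Under the stated conditions, $\operatorname{Re}s_0>-\alpha$. Left eigenvectors of $Y$, padded with zeros, are left eigenvectors of the matrix $\mathsf A$ associated with (5). So Theorem 2 applies in all cases and gives $\Omega\ge cg^{-r}$. For a static gain and either type of error, $\Omega\le1+|Y|+|J||K|$. This proves the lower bounds. It also reduces the upper bound in (ii) to that in (i).

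For each eigenvalue of $Y$ with nonnegative real part, let the rows of $N_\lambda$ be a basis of its left eigenspace. By stabilizability, $N_\lambda J$ has full row rank, which is at most $r$. Hence, for almost every $\Pi\in\mathbb R^{m\times r}$, all the matrices $N_\lambda J\Pi$ have full row rank. Fix such a $\Pi$. Then $(Y,J\Pi)$ is stabilizable and $J\Pi$ has rank $r$.

Take $c_1$ and $\alpha_0$ from Theorem 1, and put $\epsilon_0=\min\{c_1,1\}$. Use (14) with
$$\Lambda=\frac1{2g}\operatorname{diag}(\tau_0^{r-1},\dots,\tau_0,1),\qquad \tau_0=\max\Big\{1,\ \frac{\epsilon^2\operatorname{cond}M}{c_1^2\,g}\Big\}. \tag{22}$$
By the Courant–Fischer theorem, $\lambda_{\min}(M)\Lambda_{ll}\le a_l\le\lambda_{\max}(M)\Lambda_{ll}$. Thus $\tau\ge\tau_0/\operatorname{cond}M$, and $\epsilon\le c_1\min\{1,\sqrt{g\tau}\}$. By Theorem 1(i), the gain is $(g,\epsilon,\alpha_0)$-robust. Its norm is
$$O\big(g^{-1}\max\{1,\epsilon^2/g\}^{r-1}\big)=O(g^{-r}).\qquad∎$$

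**Remark 2.** If $m=p$, one can take $\Pi=I$. The algorithms of [1] then change only in their last step, where the scalar $\omega^{-1}$ is replaced by the diagonal matrix (22). Any larger $\tau_0$ also gives robustness, so its threshold need not be known exactly.

**Remark 3.** The exponent $r$ is caused by the differences among the errors. If all $\Delta_i$ are equal, a gain of order $1/g$ has a margin independent of $g$.

To see this, use (22) with a fixed $\tau_0>\operatorname{cond}M$. In the coordinates of the proof of Theorem 1(i), $\mathcal F_0=2g\mathcal F$ does not depend on $g$. It has distinct nonzero eigenvalues and satisfies $\tilde Y+\tilde Y^T<\mathcal F_0$. A small common error preserves its rank and keeps these eigenvalues real and positive. The perturbed matrix is then diagonalized by a real matrix near $I$, and the strict inequality persists in the new coordinates. So $\tilde Y-\lambda\mathcal F_0/(2g)$ has a uniformly negative definite Hermitian part for all $\operatorname{Re}\lambda\ge g$.

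Passing one learned gain to all followers was proposed in [1, Remark 11] to save computation. We see that, for learning errors, it also lowers the exponent from $r$ to $1$. It does not help against differing actuators.

Table I compares the designs for the dimensions $n=10$, $m=8$, $p=4$ used in [1]. We assume that $A$ has simple eigenvalues outside $\sigma(S)$, so that $r=4$.

**TABLE I. Comparison over $\mathbb G_g$ at a fixed small decay rate**

| Design | Norm of the gain | Tolerated error |
|---|---|---|
| Gain (3) of [1] with $\omega=2g$ | $\Theta(g^{-1})$ | $\Theta(\sqrt g)$ |
| Gain (3) with any $\omega\le2g$ | $\Theta(\omega^{-1})$ | $\Theta(\sqrt g)$ |
| Graded gain (14), (22) | $\Theta(g^{-4})$ | fixed $\epsilon$ |
| Any robust gain | at least $cg^{-4}$ | fixed $\epsilon$ |

## V. Conclusions

We have determined how far the distributed internal model design of [1] can be improved when the followers have individual errors. Over the digraphs with gap at least $g$, its margin is of order $\sqrt g$ whenever $\operatorname{rank}B\ge2$. A fixed margin and decay rate require a gain of order $g^{-r}$, with $r\ge p$, and a graded Riccati gain attains this order. For actuator errors, no compensator (5) of bounded order reduces the order of the required bandwidth.

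The two types of errors were treated separately. The lower bounds do not cover controllers tailored to one known digraph, controllers with additional feedback of the absolute state $x_i$, or compensators whose order grows as $g\to0$.

## References

[1] L. Lin and J. Huang, "Data-driven cooperative output regulation via distributed internal model," arXiv:2502.14336, 2025.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] Y. Su, Y. Hong, and J. Huang, "A general result on the robust cooperative output regulation for linear uncertain multi-agent systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] S. E. Tuna, "LQR-based coupling gain for synchronization of linear systems," arXiv:0801.3390, 2008.

[5] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, 2012.

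[6] T. Bian and Z.-P. Jiang, "Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design," *Automatica*, vol. 71, 2016.

[7] W. Gao, M. Mynuddin, D. C. Wunsch, and Z.-P. Jiang, "Reinforcement learning-based cooperative optimal output regulation via distributed adaptive internal model," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, 2022.

[8] H. Lin and J. Huang, "Data-driven output-based cooperative output regulation for unknown linear systems," arXiv:2612.09202, 2026.

[9] W. Ren, "Collective motion from consensus with Cartesian coordinate coupling," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[10] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[11] H. L. Trentelman, K. Takaba, and N. Monshizadeh, "Robust synchronization of uncertain linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

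[12] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," *Automatica*, vol. 159, 2024.

[13] K. M. Gul and S. B. Sarsilmaz, "Robust cooperative output regulation of discrete-time heterogeneous multi-agent systems," arXiv:2603.07783, 2026.

[14] G. Rödönyi, "Heterogeneous string stability of unidirectionally interconnected MIMO LTI systems," *Automatica*, vol. 103, 2019.

[15] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*. Wiley, 1975.

[16] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[17] J. Moro, J. V. Burke, and M. L. Overton, "On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure," *SIAM J. Matrix Anal. Appl.*, vol. 18, 1997.
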